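# Stochastic Load Balancing at Every Quantile

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the assignment of jobs with independent random sizes to $m$ unrelated machines, where the cost is the expected value of a monotone symmetric norm of the loads. Constant-factor approximations are known for special norms and for special distributions. Ibrahimpur and Swamy asked whether one exists in general. The difficulty is that a general norm depends on every quantile of the loads, and existing methods tune an exponential potential separately for each quantile.

We answer the question in the negative: every constant ratio is NP-hard. We also improve the best known ratio, $O(\log\log m/\log\log\log m)$, to $O(\log\log\log m/\log\log\log\log m)$. The algorithm takes from NormalHedge the idea of choosing a scale that holds the potential at a constant level. Under a standard complexity assumption no ratio $(\log\log\log m)^{1/2-\delta}$ is achievable, so the triple logarithm is correct up to its exponent.

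## 1 Introduction

This paper concerns stochastic minimum-norm load balancing, introduced by Ibrahimpur and Swamy [1]. Each job must be assigned to one of $m$ machines. Its size is random, with a known distribution that depends on the machine, and the assignment is fixed before any size is revealed. The *load* of a machine is the total size of its jobs. The goal is to minimize the expected norm of the load vector.

The norm may be any monotone symmetric norm. Examples are the makespan, the $\ell_p$ norms, and the norm $\mathrm{Top}_\ell$, which sums the $\ell$ largest loads. The class is closed under scaling and taking maxima. One objective can therefore express separate requirements on the average machine, the busiest one percent, and the busiest machine.

The usual tool is the *effective size* of a job [2, 3], a normalized logarithm of its exponential moment. It has a rate parameter, and controlling the top $\epsilon$-quantile of the machines calls for a rate of about $\ln(1/\epsilon)$. This gives a constant ratio for any single $\mathrm{Top}_\ell$ norm [1]. A general norm involves about $\log m$ quantiles, each with its own constraint on every machine. The best ratio we know of is $O(\log\log m/\log\log\log m)$ [4], and the existence of a constant ratio was left open in [1].

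We prove that no constant ratio is possible unless P = NP, and we give an algorithm with ratio

$$O\left(\frac{\log\log\log m}{\log\log\log\log m}\right).$$

Our starting point is a parallel with online learning. There, Hedge needs a different learning rate for each quantile of the actions, and running one copy per quantile costs a doubly logarithmic overhead. The NormalHedge algorithm of Chaudhuri, Freund and Hsu [5] avoids the copies. It searches for the scale at which its potential equals a fixed constant, and reads every quantile bound from that scale.

We let each machine perform such a search. In NormalHedge one scale suffices, because the bounds for all quantiles follow a single Gaussian shape. Job sizes can have arbitrary tails, so we use a different potential and find one scale for each of the rates $1,2,4,\ldots,\approx\ln m$. These $O(\log\log m)$ scales control all quantiles.

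The hardness proof shows that the scales cannot be merged. Well-separated quantiles behave like independent resources, and nearly $\log\log m$ of them fit into one instance. This gives a lower bound of $(\log\log\log m)^{1/2-\delta}$. We do not determine the exact exponent, which lies between $1/2$ and $1$.

Section 2 describes the algorithm. Section 3 gives an example of how quantiles separate, and Section 4 reviews earlier work. Section 5 states the theorems and derives them from lemmas. The remaining proofs are in Section 6.

## 2 Algorithm

### 2.1 Setting

There are $n$ jobs and $m$ machines. Job $j$ has size $X_{ij}\ge0$ on machine $i$. Each distribution has finite support and is listed in the input, and different jobs are independent. An assignment $\sigma$ produces independent loads

$$L_i=\sum_{j:\sigma(j)=i}X_{ij}.$$

Its cost is $\mathbb E f(L)$, where $f$ is a monotone symmetric norm given by a value oracle. We write OPT for the least cost, $[x]_+$ for $\max\{x,0\}$, and $L^\downarrow$ for $L$ sorted in decreasing order. Asymptotic statements refer to large $m$.

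We use two known facts.

* **Majorization** [6]. If $v,w\ge0$ and $\mathrm{Top}_\ell(v)\le\mathrm{Top}_\ell(w)$ for all $\ell$, then $f(v)\le f(w)$.
* **Expected norms** [1]. There is an absolute constant $C$ such that every $L$ with independent nonnegative coordinates satisfies

$$f(\mathbb E L^\downarrow)\le\mathbb E f(L)\le C f(\mathbb E L^\downarrow).\tag{1}$$

Since $\mathrm{Top}_\ell(\mathbb EL^\downarrow)=\mathbb E\,\mathrm{Top}_\ell(L)$, it is enough to control $\mathbb E\,\mathrm{Top}_\ell(L)$ for all $\ell$ at once.

### 2.2 Scale-Balance

**The potential.** The effective size of $X$ at rate $p\ge1$ and scale $c>0$ is

$$\beta_p(X,c)=\frac1p\ln\mathbb E\exp\big(p\min\{X/c,1\}\big),$$

with $\beta_p(X,\infty)=0$. It lies in $[0,1]$ and is non-increasing in $c$. By convexity of the exponential,

$$\mathbb E\min\{X/c,1\}\le\beta_p(X,c)\le e^p\,\mathbb EX/c.\tag{2}$$

A *fractional assignment* is a vector $y\ge0$ with $\sum_i y_{ij}=1$ for all $j$. Under $y$, the potential of machine $i$ is

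$$\Phi_i(p,c)=\sum_j y_{ij}\,\beta_p(X_{ij},c).$$

We use the rates $P=\{1,2,4,\ldots,2^{\lceil\log_2\ln m\rceil}\}$.

**Profiles.** Let $W=\sum_j\min_i\mathbb EX_{ij}$. We assume $W>0$, since otherwise the problem is trivial. A *profile* consists of a number $B_0=W2^{-s}$, for an integer $0\le s\le\log_2m$, and powers of two $1\le\ell_0<\cdots<\ell_R\le m$. There are $O(m\log m)$ profiles. Put

$$B_r=2^rB_0,\qquad t_r=2B_r/\ell_r.$$

The profile represents the guess that $\mathbb E\,\mathrm{Top}_{\ell_r}(L)\le B_r$ for each $r$.

Let $H(0)=0$, and let $H(\ell)=\min_rB_r(1+\ell/\ell_r)$ for $\ell\ge1$. This function is concave and increasing. Hence the vector with entries $v_\ell=H(\ell)-H(\ell-1)$ has $\mathrm{Top}_\ell(v)=H(\ell)$. The *value* of the profile is $f(v)$.

A profile is *feasible* if there are a fractional assignment $y$, supported on pairs with $\mathbb EX_{ij}\le B_0$, and numbers $z_{ir}\ge0$ such that for all $i$, $r$ and $p\in P$,

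$$\sum_{i'} z_{i'r}\le\ell_r,\qquad \sum_{i',j}y_{i'j}\,\mathbb E[X_{i'j}-t_r]_+\le\ell_rt_r,\qquad \Phi_i(p,t_r)\le3+e^{5p}z_{ir}.\tag{3}$$

This is a linear program.

**Scales.** Given a solution of (3), each machine finds for each rate the smallest scale that keeps its potential at most 4:

$$c_{ip}=\min\big\{c\in\{t_0,\ldots,t_R,\infty\}:\Phi_i(p,c)\le4\big\}.\tag{4}$$

Call machine $i$ *light for $r$* if $z_{ir}\le e^{-5}$, and *heavy* otherwise. Define

$$a_{ijp}=\beta_p(X_{ij},c_{ip}),\qquad g_{ijr}=\frac1{B_r}\begin{cases}\mathbb E[X_{ij}-t_r]_+&\text{if $i$ is light for $r$,}\\ \mathbb EX_{ij}&\text{otherwise.}\end{cases}$$

An assignment $\sigma$ is *$\alpha$-balanced* if

$$\sum_{j:\sigma(j)=i}a_{ijp}\le\alpha\quad\text{for all }i,p,\qquad\qquad\sum_jg_{\sigma(j)jr}\le\alpha\quad\text{for all }r.\tag{5}$$

We call these the *local* and *global* sums. Each machine has only $|P|=O(\log\log m)$ local sums. Figure 1 collects the steps.

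> 1. Solve (3) for every profile, and keep a feasible profile of least value.
> 2. For each machine $i$ and rate $p\in P$, find the scale $c_{ip}$ from (4).
> 3. Round $y$ to an $\alpha$-balanced assignment using Lemma 5.
>
> **Figure 1.** The Scale-Balance algorithm.

We treat real arithmetic as exact. Approximating the effective sizes from below to within $1/n$, and rounding $e^{5p}$ up, changes only the constants.

## 3 An Illustrative Example

This section is motivation and is not used in the proofs.

Fix a large integer $h$ and let $q=h^{-2}$. A *steady* job has size 1. A *bursty* job has size $h$ with probability $q$, and size 0 otherwise. Let the norm be the larger of two quantities: the average load, and $1/h$ times the average load of the busiest $q^h$ fraction of the machines.

Take one machine with its jobs and replicate it many times, much as actions are replicated in [5]. In the limit, the costs are as follows.

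| Jobs on each machine | First quantity | Second quantity |
|---|---|---|
| one steady and one bursty | $1+1/h$ | $1+1/h$ |
| $h$ steady | $h$ | $1$ |
| $h$ bursty | $1$ | $h$ |

Jobs of the same kind compete, while jobs of different kinds hardly interact. The two kinds act like the vectors $(1,0)$ and $(0,1)$, although every job has a scalar size.

A larger and much rarer burst supplies a third coordinate, and so on. Each new coordinate multiplies the logarithm of the relevant quantile by about $h$. No quantile is smaller than $1/m$, so there is room for about $\log\log m/\log h$ coordinates. This nearly equals the number of scales in Scale-Balance.

## 4 Related work

Kleinberg, Rabani and Tardos [2] used effective sizes to approximate the expected makespan on identical machines within a constant. Gupta, Kumar, Nagarajan and Shen [3] extended this to unrelated machines. The idea of letting a linear program give different machines different rates is theirs. Molinaro [7] obtained a constant ratio for $\ell_p$ norms using the moment estimates of Latała [8], which also involve an implicitly defined scale.

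Chakrabarty and Swamy [9] gave a constant ratio for all monotone symmetric norms when sizes are deterministic. Ibrahimpur and Swamy [1] proved (1). They obtained constant ratios for $\mathrm{Top}_\ell$ norms and for Bernoulli jobs, and the ratio $O(\log m/\log\log m)$ in general. The doubly logarithmic ratio appears in Ibrahimpur's thesis [4].

We follow these works in guessing a profile and in charging large job sizes to global constraints. Our new algorithmic step is (4), modelled on the potential equation of NormalHedge [5]. It reduces the number of constraints per machine from $\log m$ to $\log\log m$.

In *vector scheduling*, jobs have $D$ deterministic coordinates and the goal is to minimize the largest coordinate of any load. Harris and Srinivasan [10] achieve the ratio $O(\log D/\log\log D)$ on unrelated machines. Lemma 5 is a version of their result with additional global constraints, and we include a proof.

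Chekuri and Khanna [11] and Sandeep [12] proved hardness of vector scheduling when $D$ grows with the input. Our reduction is doubly exponential in $D$, so we cannot use those results. For fixed $D$, identical machines even admit an approximation scheme [11]. We therefore prove hardness for unrelated machines in very low dimension. That proof adapts Feige's set cover reduction [13], in the form given by Moshkovitz [14].

## 5 Analysis

### 5.1 Main results

**Theorem 1.** *For every monotone symmetric norm and all job size distributions, Scale-Balance runs in expected polynomial time and returns an assignment of cost*

$$O\left(\frac{\log\log\log m}{\log\log\log\log m}\right)\cdot\mathrm{OPT}.$$

**Theorem 2.** *Stochastic minimum-norm load balancing is NP-hard to approximate within any constant factor. Moreover, for each fixed $\delta\in(0,1/2)$, no randomized polynomial-time algorithm has ratio $(\log\log\log m)^{1/2-\delta}$, unless $\mathrm{NP}\subseteq\mathrm{BPTIME}(N^{O(\log N)})$.*

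The hard norms are explicit maxima of scaled $\mathrm{Top}_\ell$ norms, so Theorem 2 does not depend on the oracle model.

### 5.2 Quantile bounds from the scales

The first lemma shows that preserving the potentials at the scales (4) controls every quantile in the profile.

**Lemma 3.** *If $\sigma$ is $\alpha$-balanced, then $\mathbb E\,\mathrm{Top}_{\ell_r}(L)\le(3\alpha+24)B_r$ for every $r$.*

*Proof.* Fix $r$, and write $\ell=\ell_r$ and $t=t_r$. Let $Y_i=\sum_{j:\sigma(j)=i}\min\{X_{ij}/t,1\}$, so that

$$L_i=tY_i+\sum_{j:\sigma(j)=i}[X_{ij}-t]_+.$$

Consider a light machine $i$, and let $p\in P$ be the largest rate with $e^{5p}z_{ir}\le1$. Either $2p\in P$ or $p\ge\ln m$. In both cases $e^{-10p}\le z_{ir}+1/m$.

By (3) we have $\Phi_i(p,t)\le4$, and so $c_{ip}\le t$. Independence and monotonicity in the scale give

$$\frac1p\ln\mathbb Ee^{pY_i}=\sum_{j:\sigma(j)=i}\beta_p(X_{ij},t)\le\sum_{j:\sigma(j)=i}a_{ijp}\le\alpha.$$

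Since $[x]_+\le e^{px}$, we get $\mathbb E[Y_i-\alpha-10]_+\le e^{-10p}$. Over all light machines, these terms sum to at most $\ell+1\le2\ell$.

For any $s\ge0$ we have $\mathrm{Top}_\ell(L)\le\ell s+\sum_i[L_i-s]_+$. Take $s=(\alpha+10)t$, and bound the term of each heavy machine by $L_i$. This gives

$$\mathbb E\,\mathrm{Top}_\ell(L)\le(\alpha+10)\ell t+2\ell t+B_r\sum_jg_{\sigma(j)jr}.$$

The claim follows from $\ell t=2B_r$ and (5). ∎

### 5.3 Feasibility, rounding and proof of Theorem 1

**Lemma 4.** *Some feasible profile has value at most $6\,\mathrm{OPT}$.*

**Lemma 5.** *Fix a constant $K\ge1$ and let $D\ge16$. Let $y$ be a fractional assignment. On its support, let coefficients $a_{ijp}\in[0,1]$ be given for $D$ values of $p$, and $g_{ijr}\in[0,2^{-r}]$ for $r=0,\ldots,R$. Suppose that*

$$\sum_jy_{ij}a_{ijp}\le K\quad\text{for all }i,p,\qquad\sum_{i,j}y_{ij}g_{ijr}\le K\quad\text{for all }r.$$

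*Then an assignment satisfying (5) with $\alpha=O(\log D/\log\log D)$ can be found in expected polynomial time.*

*Proof of Theorem 1.* We first check the hypotheses of Lemma 5. The local sums of $y$ are at most 4 by (4). On the support of $y$ we have $g_{ijr}\le B_0/B_r=2^{-r}$.

If machine $i$ is heavy for $r$, then (3) gives $\Phi_i(1,t_r)\le4e^5z_{ir}$. Also, (2) gives $\mathbb EX\le\mathbb E[X-t_r]_++t_r\beta_1(X,t_r)$. Therefore

$$\sum_{i,j}y_{ij}g_{ijr}\le\frac{\ell_rt_r+4e^5\ell_rt_r}{B_r}=2+8e^5.$$

So Lemma 5 applies with $D=\max\{16,|P|\}$, padding with zeros if needed. It returns an $\alpha$-balanced assignment with $\alpha=O(\log\log\log m/\log\log\log\log m)$.

For all $\ell$ and $r$ we have $\mathrm{Top}_\ell\le(1+\ell/\ell_r)\mathrm{Top}_{\ell_r}$. Lemma 3 then gives $\mathbb E\,\mathrm{Top}_\ell(L)\le(3\alpha+24)H(\ell)$ for all $\ell$. By (1), majorization and Lemma 4,

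$$\mathbb Ef(L)\le C(3\alpha+24)f(v)\le6C(3\alpha+24)\,\mathrm{OPT}.\qquad∎$$

### 5.4 Quantiles as coordinates and proof of Theorem 2

A *vector instance* has $m_0$ machines and a set of jobs, each allowed on some of the machines. On an allowed machine $i$, job $j$ has nonnegative integer sizes $w_{ij1},\ldots,w_{ijD}$. The *height* of an allowed assignment is

$$\max_{i,b}\sum_{j:\sigma(j)=i}w_{ijb}.$$

**Lemma 6.** *Given a 3SAT formula of size $N$ and an integer $G\ge2$, one can construct in time $N^{O(\log G)}2^{\mathrm{poly}(G)}$ a positive integer $\lambda=O(\log G)$ and a vector instance with $m_0=N^{O(\log G)}$ and $D=2^{O(G^2\log^2G)}$, such that:*

* *if the formula is satisfiable, some allowed assignment has height at most $\lambda$;*
* *otherwise, every allowed assignment has height at least $G\lambda$.*

**Lemma 7.** *Given a vector instance and an integer $h\ge1$, one can construct a stochastic instance with $m\le(4m_0D^2)^{(h+1)^D}$ machines, in time polynomial in $m$ and the input size, such that:*

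* *if some allowed assignment has height at most $\lambda$, then $\mathrm{OPT}\le3\lambda$;*
* *any assignment of cost less than $h/2$ yields, in polynomial time, an allowed assignment of height less than $h$.*

*Proof of Theorem 2.* Apply Lemma 6, and then Lemma 7 with $h=G\lambda$. Suppose an algorithm has ratio less than $G/6$. On a satisfiable formula it finds an assignment of cost less than $h/2$, and hence one of height less than $G\lambda$. On an unsatisfiable formula no such assignment exists. Heights are easy to compute, so this decides satisfiability.

For constant $G$ the reduction takes polynomial time. This proves the first claim.

For the second, take $G=\lceil(\log\log\log N)^{(1-\delta)/2}\rceil$. Then $D=(\log\log N)^{o(1)}$ and $(h+1)^D=(\log N)^{o(1)}$. Thus $m\le N^{\log N}$ for large $N$, and the reduction takes time $N^{O(\log N)}$. It also follows that $\log\log\log m\le\log\log\log N+1$. Hence $(\log\log\log m)^{1/2-\delta}<G/6$ for large $N$. ∎

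## 6 Remaining proofs

We use the following Chernoff bound. If $Z$ is a sum of independent $[0,1]$ variables with mean at most $\mu$, then $\Pr[Z\ge s]\le(e\mu/s)^s$. In particular, $\Pr[Z\ge s]\le2^{-s}$ when $s\ge6\mu$.

### 6.1 Proof of Lemma 4

We need two estimates, of a kind familiar from [1, 3].

**Lemma 8.** *Let $L$ have independent nonnegative coordinates, let $t>0$, and put $S=\sum_i\mathbb E[L_i\mathbf 1\{L_i\ge t\}]$. Then*

$$\mathbb E\,\mathrm{Top}_\ell(L)\ge\frac{S\,\ell t}{S+\ell t}.$$

*Proof.* Let $M_i$ count the coordinates other than $i$ that are at least $t$. Among $k$ nonnegative numbers, the $\ell$ largest carry at least a $\min\{1,\ell/k\}$ fraction of the sum. Hence

$$\mathrm{Top}_\ell(L)\ge\sum_iL_i\mathbf 1\{L_i\ge t\}\frac{\ell}{\ell+M_i}.$$

Now $M_i$ is independent of $L_i$, and $\mathbb EM_i\le S/t$. Take expectations and apply Jensen's inequality. ∎

**Lemma 9.** *Let $T=\sum_jX_j$ be a finite sum of independent nonnegative variables, and put $z=\mathbb E[T\mathbf 1\{T\ge t\}]/t$. Then $\sum_j\beta_p(X_j,t)\le3+e^{5p}z$ for all $p\ge1$.*

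*Proof.* If $z>e^{-3p}$, then (2) bounds the sum by $e^p\,\mathbb ET/t\le e^p(1+z)\le e^{5p}z$.

Suppose $z\le e^{-3p}$, and let $Y=\sum_j\min\{X_j/t,1\}$. Then $\Pr[Y\ge1]\le\Pr[T\ge t]\le z$. We use the stopping argument of Hoffmann-Jørgensen. For an integer $k\ge1$, consider the first partial sum of $Y$ that is at least $2k-2$. It is less than $2k-1$. For $Y$ to reach $2k$, the later terms must therefore sum to at least 1, and this has conditional probability at most $z$.

By induction, $\Pr[Y\ge2k]\le z^k$. Hence

$$\mathbb Ee^{pY}\le\sum_{k\ge0}e^{2p(k+1)}z^k\le\frac{e^{2p}}{1-e^{-p}}\le e^{3p}.$$

By independence, $\sum_j\beta_p(X_j,t)=\frac1p\ln\mathbb Ee^{pY}\le3$. ∎

*Proof of Lemma 4.* Let $L^*$ be the load vector of an optimal assignment, and put $\tau_\ell=\mathbb E\,\mathrm{Top}_\ell(L^*)$. Normalize $f(1,0,\ldots,0)=1$, so that $\|\cdot\|_\infty\le f\le\|\cdot\|_1$. Then $W/m\le\tau_1\le\mathrm{OPT}\le W$. We can therefore choose $B_0\in[\tau_1,2\tau_1]$.

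Let $\ell_r$ be the largest power of two that is at most $m$ and satisfies $\tau_{\ell_r}\le B_r$. Stop as soon as $2\ell_r>m$. Since $\tau_{2\ell}\le2\tau_\ell$, the sequence is strictly increasing.

*The profile is feasible.* Let $y$ be the optimal assignment, and set

$$z_{ir}=\mathbb E[L_i^*\mathbf 1\{L_i^*\ge t_r\}]/t_r.$$

Every pair used by $y$ has $\mathbb EX_{ij}\le\tau_1\le B_0$. Since $\tau_{\ell_r}\le\ell_rt_r/2$, Lemma 8 gives $\sum_iz_{ir}\le\ell_r$. This is the first constraint in (3). The second follows from it, because $x\mapsto[x-t_r]_+$ is superadditive on $[0,\infty)$. The third is Lemma 9.

*The value is small.* Given $\ell$, let $\ell'$ be the largest power of two not exceeding it, and let $r$ be the least index with $\ell'\le\ell_r$. Then $B_r\le2\tau_{\ell'}\le2\tau_\ell$ and $\ell\le2\ell_r$. So $H(\ell)\le3B_r\le6\tau_\ell$. By majorization and (1), $f(v)\le6\,\mathrm{OPT}$. ∎

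### 6.2 Proof of Lemma 5

We use two published results.

* **Rounding** [15]. Suppose that in each column of a matrix $A$, the positive entries sum to at most $\Delta$ and the negative entries to at least $-\Delta$. Then each coordinate of any vector $x$ can be rounded up or down, in polynomial time, so that no coordinate of $Ax$ increases by more than $\Delta$.
* **The constructive local lemma** [16, 17]. Consider bad events determined by independent variables. Suppose each shares variables with at most $\Gamma$ others and has probability at most $1/(e(\Gamma+1))$. The Moser–Tardos algorithm avoids all of them, with an expected number of resamplings at most the number of bad events. An event $A$ that shares variables with at most $s$ bad events holds at the output with probability at most $(1+1/\Gamma)^s\Pr[A]$.

Call a pair $(i,j)$ *small* if $\sum_pa_{ijp}\le1$, and *large* otherwise. Each job has at least half of its mass on pairs of one kind. Keep that kind and renormalize. This divides the jobs into small and large jobs, and gives a fractional assignment $y'$ whose local and global sums are at most $2K$. We round the two groups separately.

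Suppose that in one group the coefficients of each pair total at most $\Delta$, and let $Q\ge1$ be an integer. Form a matrix with a column for each pair and a row for each local or global sum. Add a row for each job, with entry $-\Delta$ on its pairs. Rounding $(Q+1)y'$ leaves at least $Q$ units on every job. Discarding any surplus gives integers $x_{ij}\ge0$ with

$$\sum_ix_{ij}=Q,\qquad\text{all local and global sums of $x$ at most }2K(Q+1)+\Delta.\tag{6}$$

*Small jobs.* Take $\Delta=3$ and $Q=1$. Then (6) is an assignment with all sums at most $4K+3$.

*Large jobs.* Take $\Delta=Q=D+2$, and put $y''=x/Q$. All sums of $y''$ are at most $K'=4K+1$. Each job has at most $Q$ machines in its support. Since the pairs are large, $\sum_jy''_{ij}\le K'D$, so each machine has at most $K'DQ$ jobs in its support.

Assign the jobs independently according to $y''$. The bad event of a machine is that one of its local sums exceeds $\alpha'$. It has probability at most $D(eK'/\alpha')^{\alpha'}$, and it shares variables with at most $\Gamma=\lceil K'DQ^2\rceil$ others. The local lemma therefore applies for some $\alpha'=O(\log D/\log\log D)$.

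It remains to bound the global sums $Z_r$ at the output. Each job affects at most $Q\le\Gamma$ bad events. So any $s$ given jobs go to given machines with probability at most $e^s$ times the product of the corresponding $y''_{ij}$. Using $2^u\le1+u$ on $[0,1]$ and expanding the product, we get

$$\mathbb E\,2^{2^rZ_r}\le\mathbb E\prod_j\big(1+2^rg_{\sigma(j)jr}\big)\le\prod_j\Big(1+e\,2^r\sum_iy''_{ij}g_{ijr}\Big)\le2^{4K'2^r}.$$

Hence $\Pr[Z_r>4K'+2]\le4^{-2^r}$. These probabilities sum to less than $1/3$. We repeat until every global sum is at most $4K'+2$, and then combine the two groups. ∎

### 6.3 Proof of Lemma 6

We use the PCP theorem with parallel repetition [18, 19], in the regular form of [13]. There is a constant $\gamma\in(0,1)$ with the following property. For every integer $\rho\ge1$, a formula of size $N$ can be converted in time $N^{O(\rho)}$ into:

* a simple bipartite graph on $U\cup V$, with degree $3^\rho$ on $U$ and $5^\rho$ on $V$;
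* label sets $\Sigma$ for $U$ and $\Sigma'$ for $V$, of sizes $7^\rho$ and $2^\rho$;
* a map $\pi_{iv}:\Sigma\to\Sigma'$ for each edge $iv$.

An edge is satisfied if its map takes the label of $i$ to the label of $v$. For a satisfiable formula, some labeling satisfies all edges. Otherwise no labeling satisfies more than a $2^{-\gamma\rho}$ fraction.

**Parameters.** Set

$$\theta=\frac1{6G},\qquad k=144G,\qquad\kappa=\frac{\theta}{2\lceil\log_22k\rceil},\qquad\eta=\frac12\,4^{-1/\kappa}.$$

Let $\rho=O(\log G)$ be the least integer with $k^22^{-\gamma\rho}<\kappa^2$. In particular $5^\rho\ge k$. Put $\lambda=3\rho$ and $h=G\lambda$.

**A small family of partitions.** A *grid tuple* consists of $k$ weight functions $\omega_1,\ldots,\omega_k:\Sigma'\to[0,1]$ whose values are multiples of $\theta/2^{\rho+1}$. Associate with it the set

$$A(\omega)=\big\{x:\Sigma'\to[k]\ :\ \omega_s(x^{-1}(s))<\theta\text{ for all }s\big\},$$

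where the weight of a set is the sum of the weights of its elements. There are $2^{\mathrm{poly}(G)}$ grid tuples.

We choose a family $\mathcal X$ that meets every $A(\omega)$ of density at least $\eta$. By averaging, some $x$ always lies in an $\eta$ fraction of the sets not yet met. So greedy selection takes time $2^{\mathrm{poly}(G)}$ and gives $|\mathcal X|\le\mathrm{poly}(G)/\eta=2^{O(G\log G)}$.

**The instance.** The machines are the vertices of $U$. There is a job $(v,i_1,\ldots,i_k,x)$ for every $v\in V$, every sequence of $k$ distinct neighbors of $v$, and every $x\in\mathcal X$. It is allowed on $i_1,\ldots,i_k$. A label $a$ of machine $i_s$ *covers* this job if $x(\pi_{i_sv}(a))=s$.

A *test* for machine $i$ is a sequence of $h$ jobs allowed on $i$, possibly with repetitions, such that each label of $i$ covers at most $\lambda$ of its terms. Machine $i$ has one coordinate per test. The size of a job in that coordinate is the number of times it occurs in the test.

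At most $3^\rho5^{\rho k}|\mathcal X|=2^{O(G\log G)}$ jobs are allowed on a machine. After padding with zero coordinates, we can thus take $D=2^{O(G^2\log^2G)}$. The construction meets the stated time bound.

**Satisfiable formulas.** Take a labeling that satisfies all edges. If $v$ has label $b$, send the job $(v,i_1,\ldots,i_k,x)$ to $i_{x(b)}$. Each machine receives only jobs covered by its own label. By the definition of a test, the height is at most $\lambda$.

**Unsatisfiable formulas.** Suppose that an allowed assignment has height less than $h$. Let $J_i$ be the set of jobs on machine $i$.

We claim that there is a distribution $\mu_i$ on $\Sigma$ under which each job of $J_i$ is covered with probability at least $\theta$. If not, the minimax theorem gives a distribution on $J_i$ under which every label covers with probability less than $\theta$. Draw $h$ jobs from it independently. A given label covers at most $\lambda/6$ of them in expectation, and so covers more than $\lambda$ with probability at most $2^{-\lambda}$. Since $7^\rho2^{-\lambda}<1$, some outcome is a test. Its coordinate has load $h$, a contradiction.

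Let $\nu_{iv}$ be the image of $\mu_i$ under $\pi_{iv}$. Label each $i$ from $\mu_i$. Label each $v$ by an independent sample from $\nu_{i'v}$, where $i'$ is a random neighbor. The expected fraction of satisfied edges is

$$\mathbb E\langle\nu_{iv},\nu_{i'v}\rangle\le2^{-\gamma\rho},$$

where $v$ is uniform and $i,i'$ are independent uniform neighbors. Conditioning on $i\ne i'$ at most doubles this expectation. Hence some $v$ has distinct neighbors $i_1,\ldots,i_k$ whose distributions $\nu_s=\nu_{i_sv}$ satisfy

$$\sum_{s<s'}\langle\nu_s,\nu_{s'}\rangle\le k^22^{-\gamma\rho}<\kappa^2.$$

The sets $F_s=\{b:\nu_s(b)\ge\kappa\}$ are therefore disjoint. Each has at most $1/\kappa$ elements.

Choose $x:\Sigma'\to[k]$ uniformly. With probability at least $(1-1/k)^{k/\kappa}\ge4^{-1/\kappa}$, we have $x(b)\ne s$ for all $s$ and all $b\in F_s$. Condition on this event. The coordinates of $x$ remain independent, and each takes any given value with probability at most $2/k$.

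So $\nu_s(x^{-1}(s))/\kappa$ is a sum of independent $[0,1]$ variables with mean at most $2/(k\kappa)=\theta/(12\kappa)$. The Chernoff bound gives

$$\Pr\big[\nu_s(x^{-1}(s))\ge\theta/2\big]\le2^{-\theta/(2\kappa)}\le\frac1{2k}.$$

Thus at least an $\eta$ fraction of all $x$ satisfy $\nu_s(x^{-1}(s))<\theta/2$ for every $s$.

Round the $\nu_s$ up to a grid tuple $\omega$. This adds at most $\theta/2$ to the weight of any set, so $A(\omega)$ has density at least $\eta$. Pick $x\in\mathcal X\cap A(\omega)$. For every $s$, the job $(v,i_1,\ldots,i_k,x)$ is covered under $\mu_{i_s}$ with probability $\nu_s(x^{-1}(s))<\theta$. It therefore belongs to none of the sets $J_{i_s}$, which is impossible. ∎

### 6.4 Proof of Lemma 7

Set

$$Z=4m_0D^2,\qquad q_b=Z^{-(h+1)^{b-1}},\qquad M=\frac{D}{q_D^{\,h}},\qquad\ell_b=\frac{Mq_b^{\,h}}{D}.$$

Then $q_{b+1}=q_b^{h+1}\le q_b/4$ and $\sum_bq_b<1$. The numbers $M$ and $\ell_1,\ldots,\ell_D$ are positive integers, with $\ell_b\le M$ and $\ell_D=1$.

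Take $M$ disjoint copies of the vector instance, so that $m=Mm_0\le Z^{(h+1)^D}$. Each job independently draws the index $b\in[D]$ with probability $q_b$, and draws no index with the remaining probability. On an allowed machine $i$ of its own copy, its size is $2^bw_{ijb}$ if it drew $b$, and 0 if it drew nothing. On any other machine its size is $h2^D$. The norm is

$$f(L)=\max_{b\in[D]}\frac{\mathrm{Top}_{\ell_b}(L)}{2^b\ell_b}.$$

**Small height gives small cost.** Use an assignment of height at most $\lambda$ in every copy. Fix $b$. On each machine, the jobs that drew an index at most $b$ contribute at most $\lambda2^{b+1}$.

Let $T_b$ be the total size, over all machines, of the jobs that drew an index above $b$. Then

$$\mathbb ET_b\le m\lambda\sum_{b'>b}2^{b'}q_{b'}\le m\lambda\,2^{b+2}q_{b+1},$$

and so

$$\frac{\mathbb ET_b}{2^b\ell_b}\le4\lambda m_0Dq_b\le\frac\lambda D.$$

Since $f(L)\le2\lambda+\sum_bT_b/(2^b\ell_b)$, the cost is at most $3\lambda$.

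**Small cost gives small height.** Consider an assignment of cost less than $h/2$. Every job is on an allowed machine of its own copy, because otherwise the term $b=D$ would give $f(L)\ge h$.

Suppose every copy has height at least $h$. Then for some $b$, at least $M/D$ machines have load at least $h$ in coordinate $b$. The sizes are integers, so each such machine has at most $h$ jobs whose sizes in that coordinate already total at least $h$. With probability at least $q_b^h$ all of these jobs draw $b$, and the machine's random load is then at least $t=h2^b$.

In the notation of Lemma 8, $S\ge(M/D)\,q_b^h\,t=\ell_bt$. The lemma gives $\mathbb E\,\mathrm{Top}_{\ell_b}(L)\ge\ell_bt/2$. So the cost is at least $h/2$, a contradiction. Some copy therefore has height less than $h$, and we find it by inspecting the copies. ∎
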